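# Learning Supermodular Tensors with Unknown Orders: Minimax Rates and a Computational Gap for Triples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $d$-way array with $n$ levels per axis from one noisy observation of each entry. The only assumption is that the array becomes supermodular after an unknown reordering of each axis. The minimax rate was previously known for matrices, and we determine it, up to logarithmic factors, for every $d\ge3$. For bounded arrays the total squared error is $n^{9/7}$ when $d=3$ and $n^{d(d-1)/(d+2)}$ when $d\ge4$, whether or not the orders are known. We then give a polynomial-time estimator that pays an additional $\tilde O(n^{d/2})$, and so attains the minimax rate for every $d\ge4$. For $d=3$ its error is $\tilde O(n^{3/2})$, and we show that this exponent is optimal in polynomial time under the hypergraphic planted clique conjecture. We also obtain the minimax rate for learning bounded totally positive distributions in every dimension $d\ge3$.

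## 1 Introduction

Many tasks are carried out by a group with one member in each of $d$ roles, such as a surgical team, a flight crew or a chain of suppliers. To form good groups one has to predict how each combination will perform. With $n$ candidates per role there are $n^d$ combinations, and the record of any one of them is noisy, so some structure is needed.

A classical assumption is *supermodularity*: replacing a member by a stronger one helps more when the other members are stronger. It is the standard model of complementarity [2, 25]. Under it, grouping the best with the best, the second best with the second best, and so on, is optimal [3, 18]. The negatives of supermodular arrays are known as *Monge arrays*. In applications the ranking of the candidates within each role is usually unknown.

Hütter, Mao, Rigollet and Robeva [13] found the minimax rate of estimation for pairs, that is, for $d=2$. To our knowledge, the rate was not known for any larger $d$, even with the rankings given. In this work we determine both the minimax rate and the rate achievable in polynomial time.

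**Our Contributions**

- We find the minimax rate for every $d\ge3$, up to logarithmic factors. It changes form at $d=4$. Below that value the hardest arrays are smooth, and above it they have a rough crease along a diagonal hyperplane.
- We deduce the minimax rate for learning totally positive distributions on $[n]^d$ whose probabilities are within a factor of two of uniform.
- We give a deterministic polynomial-time estimator for unknown orders. It attains the minimax rate, up to logarithmic factors, for every $d\ge4$.
- For $d=3$ we show a polynomial gap between the minimax and polynomial-time rates, assuming the hypergraphic planted clique conjecture. Our estimator attains the polynomial-time rate. This lower bound is our only conditional result.

Table 1 gives the rates for bounded arrays.

| | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| Least squares of [13], slice by slice | $n^{2}$ | $n^{3}$ | $n^{d-1}$ |
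| Efficient estimator of [13], slice by slice | $n^{9/4}$ | $n^{13/4}$ | $n^{d-3/4}$ |
| **Minimax rate** | $n^{9/7}$ | $n^{2}$ | $n^{d(d-1)/(d+2)}$ |
| **Polynomial-time rate** | $n^{3/2}$ | $n^{2}$ | $n^{d(d-1)/(d+2)}$ |

*Table 1: Total squared error for entries in $[0,1]$, unit noise and unknown orders, ignoring logarithms.*

## 2 Related Work

The closest work is [13]. For bounded $n\times n$ Monge matrices with unknown orders, it shows that the minimax total squared error is $n$ up to logarithms, and that singular value thresholding achieves $O(n^{5/4})$. It also observes that row sums carry no information about the order, and compares centered row differences instead. We use that idea in Section 6. A companion paper [14] treats two-dimensional totally positive distributions. A better matrix estimator would not give our rates, since treating the $n^{d-2}$ matrix slices separately costs at least $n$ per slice. Without noise, permuted Monge arrays can be recognized in polynomial time [24].

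Fang, Guntuboyina and Sen [9] study entirely monotone functions. These have sign constraints on mixed differences of all orders, and for $d\ge3$ they form a much smaller class with a different rate. Isotonic arrays have minimax error $n^{d-1}$ up to logarithms, with known orders [11] or unknown orders [21]. Efficient optimal procedures are also known for ranking the rows of an isotonic matrix [22] and for bi-Lipschitz seriation [15]. None of these results yields the rates in Table 1.

We borrow several tools. Our oracle inequality for thresholding is of the kind proved in [4, 8]. Reorganizing the axes of an array before expanding it in a tensor Haar basis appears in [10]. The Gram matrix of an unfolding is a standard statistic in tensor PCA [12, 23, 28]. Orders with few crossings go back to [6], and we build ours from ball growing [1, 17] and hierarchies of sparse partitions [16]. The hardness proof follows the reductions in [5, 19, 20].

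## 3 Preliminaries

Fix $d\ge3$ and let $N=n^d$. Constants depend only on $d$, and $n$ exceeds such a constant. The symbols $\lesssim$ and $\asymp$ hide constants, and $\tilde O$ also hides a power of $\log n$. The norm $\|\cdot\|$ is the Euclidean norm of all entries, and $\|\cdot\|_{\rm op}$ is the operator norm. Running times count operations on real numbers.

An array $\theta\in\mathbb R^{[n]^d}$ is *supermodular* if
$$\theta(x\vee y)+\theta(x\wedge y)\ge\theta(x)+\theta(y)\quad\text{for all }x,y .$$
Equivalently, $\partial_k\partial_l\theta\ge0$ for all $k\ne l$, where $\partial_k$ is the forward difference along axis $k$ [25]. Define the *score* of level $i$ on axis $k$ by
$$u_k(i)=\theta(n,\dots,n,i,n,\dots,n)-\theta(1,\dots,1,i,1,\dots,1),$$
with $i$ in position $k$. Let $V(\theta)=\max_k\,(u_k(n)-u_k(1))$. For matrices this is the parameter used in [13]. Entries in $[0,1]$ give $V(\theta)\le2$.

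An array of the form $\sum_kg_k(x_k)$ is *additive*. Adding one changes neither supermodularity nor $V(\theta)$.

**Observation 1.** *Let $\theta$ be supermodular and $i<j$. Along axis $k$, slice $j$ minus slice $i$ is a nondecreasing array on $[n]^{d-1}$. Its largest and smallest entries differ by $u_k(j)-u_k(i)$.*

To see this, apply supermodularity to the points $(j,z)$ and $(i,z')$ with $z\le z'$.

Let $\mathcal M(V)$ be the set of supermodular arrays with $V(\theta)\le V$. Let $\overline{\mathcal M}(V)$ be the set of arrays obtained from these by permuting each axis separately.

**Problem Definition:** *Given $Y=\theta+Z$, where $\theta\in\overline{\mathcal M}(V)$ and $Z$ has independent $\mathcal N(0,1)$ entries, find $\hat\theta$ with small risk $\mathbb E\|\hat\theta-\theta\|^2$.*

Our rates involve the exponent
$$\gamma=\max\Big\{\frac d{d+4},\frac{d-1}{d+2}\Big\}=\begin{cases}3/7,&d=3,\\ (d-1)/(d+2),&d\ge4.\end{cases}$$

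**Haar bases.** Split $[n]$ recursively into two intervals whose sizes differ by at most one. An interval $I$ that is split into $I^-$ and $I^+$ gives the unit vector
$$\psi_I=\nu_I\Big(\frac{\mathbf 1_{I^+}}{|I^+|}-\frac{\mathbf 1_{I^-}}{|I^-|}\Big),\qquad \nu_I^2=\frac{|I^+||I^-|}{|I|}.$$
At depth $p$ there are at most $2^p$ such intervals. They are disjoint, and they satisfy $\nu_I^2\le n2^{-p}$. Together with $n^{-1/2}\mathbf 1$, these vectors form an orthonormal basis of $\mathbb R^n$.

Their $d$-fold tensor products $\Psi$ form the *Haar basis*. An axis is *active* in $\Psi$ if its factor is not constant. There are at most $dn$ elements with fewer than two active axes, and they span the additive arrays.

Each choice of orders on the $d$ axes gives a Haar basis $\mathcal B$, so there are at most $N^n$ Haar bases. Define
$$\mathcal C_{\mathcal B}(f)=\sum_{\Psi\in\mathcal B}\min\{\langle f,\Psi\rangle^2,1\}.$$

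## 4 Minimax Rates

We start with estimators whose running time is unrestricted.

**Theorem 2 (Minimax Rate).** *For $0<V\le n$, the minimax risks over $\mathcal M(V)$ and over $\overline{\mathcal M}(V)$ are both*
$$\gtrsim n+(V^2N)^\gamma\qquad\text{and}\qquad\tilde O\big(n+(V^2N)^\gamma\big).$$

We first prove two lemmas. The first says that supermodular arrays are sparse in the Haar basis, and remain so when the axes are moderately scrambled. We need this robustness in Section 6.

A row-stochastic $n\times n$ matrix $K$ has *crossing number* at most $\kappa$ if, for every $c$, the sequence $K\mathbf 1_{\{c+1,\dots,n\}}$ has total variation at most $\kappa$. The identity has crossing number $1$, and every such $K$ has crossing number at most $n$.

**Lemma 3 (Sparsity).** *Let $\theta\in\mathcal M(V)$ with $0<V\le3n$. Let $K_1,\dots,K_d$ have crossing number at most $\kappa\in[1,n]$. Let $f$ be $(K_1\otimes\dots\otimes K_d)\theta$ plus an additive array. Then, in the Haar basis of the natural orders,*
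$$\mathcal C_{\mathcal B}(f)=\tilde O\big(n+(\kappa^4V^2N)^\gamma\big).$$

*Proof.* Elements with fewer than two active axes contribute at most $dn$. The other elements are orthogonal to additive arrays. Classify them by *type*, meaning the set of active axes and the depths $p_k$, with $p_k=0$ on inactive axes. There are $O(\log^dn)$ types, so it suffices to treat one.

For an element $\Psi$ of this type, define linear functionals $\phi_k$ on $\mathbb R^n$ as follows. On an inactive axis, $\phi_k(g)$ is the mean of $K_kg$. On an active axis with interval $I$, it is the mean of $K_kg$ on $I^+$ minus its mean on $I^-$. Each $\phi_k$ has $\ell_1$ norm at most $2$, and the active ones vanish on constants. With $\alpha(\Psi)=|(\phi_1\otimes\dots\otimes\phi_d)\theta|$, we have
$$\langle f,\Psi\rangle^2\le N\,2^{-\sum_kp_k}\,\alpha(\Psi)^2.\tag{1}$$

Write $g=g(1)\mathbf 1+\sum_c\partial g(c)\mathbf 1_{\{c+1,\dots,n\}}$. On an active axis this gives $\phi_k(g)=\sum_c\omega_{k,I}(c)\,\partial g(c)$, where $|\omega_{k,I}(c)|$ is at most the variation of $K_k\mathbf 1_{\{c+1,\dots,n\}}$ inside $I$. Hence
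$$\sum_{I\text{ at depth }p_k}|\omega_{k,I}(c)|\le\kappa\quad\text{for every }c.\tag{2}$$
Put $W=2^d\kappa^2V$. We bound $\alpha$ in two ways.

*One axis.* Let $k$ be active with interval $I$. The product of the other functionals has $\ell_1$ norm at most $2^{d-1}$. It vanishes on constants, because another axis is active. By Observation 1 and (2),
$$\alpha(\Psi)\le U_k(I):=2^{d-1}\sum_c|\omega_{k,I}(c)|\,\partial u_k(c),\qquad\sum_{I\text{ at depth }p_k}U_k(I)\le W.\tag{3}$$

*Two axes.* Let $k,l$ be active with intervals $I,J$, and fix the factors on all other axes. The product of their functionals is a signed measure $\zeta$ with $\sum_z|\zeta(z)|\le2^{d-2}$. Since $\partial_k\partial_l\theta\ge0$,
$$\alpha(\Psi)\le\sum_z|\zeta(z)|\sum_{c,c'}|\omega_{k,I}(c)|\,|\omega_{l,J}(c')|\,\partial_k\partial_l\theta(c,c',z).$$
For each $z$, the sum $\sum_{c,c'}\partial_k\partial_l\theta(c,c',z)$ telescopes, and it is at most $V$ by Observation 1. So (2) gives
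$$\sum_{I,J}\alpha(\Psi)\le W.\tag{4}$$

*Counting.* By (3), $\alpha\le W$. For $q\in\{2,4,8,\dots\}$, consider the elements with $W/q<\alpha(\Psi)\le2W/q$. By (3), their factor on axis $k$ comes from a set of size at most $a_k=\min\{2^{p_k},q\}$. Let $a=(\prod_ka_k)^{1/d}$, so that $1\le a\le q$. There are at most $a^d$ such elements.

Inactive axes have $a_k=1$, so we can choose two active axes that carry the two largest $a_k$. The other axes then admit at most $a^{d-2}$ choices. For each choice, (4) allows at most $q$ pairs $(I,J)$. So there are also at most $qa^{d-2}$ such elements.

Let $E=4W^2N$. By (1), the contribution of these elements is at most
$$\Phi=\min\{a^d,\,qa^{d-2}\}\cdot\min\Big\{1,\frac E{q^2a^d}\Big\}.$$
The quantity $\min\{1,t\}$ is at most each of $1$, $\sqrt t$ and $t$. Therefore
$$\Phi\le a^d,\qquad\Phi\le\sqrt E\,a^{(d-4)/2},\qquad\Phi\le\frac E{qa^2}\le\frac E{a^3}.$$
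For $d=3$, take the geometric mean of the first two bounds with weights $\frac17$ and $\frac67$. For $d\ge4$, take the geometric mean of the last two with weights $\frac6{d+2}$ and $\frac{d-4}{d+2}$. In both cases $a$ cancels and $\Phi\le E^\gamma$.

Finally, a type has at most $2^{\sum_kp_k}$ elements. By (1), those with $\alpha\le W/(2+E)$ contribute at most $1$ in total. So only $O(\log n)$ values of $q$ are needed. ∎

Let $\lambda^2=48\ln N$. For a nonempty family $\mathfrak B$ of Haar bases, let $\hat\theta_{\mathfrak B}$ be the array $g$ that minimizes
$$\|Y-g\|^2+\lambda^2\,\#\{\Psi\in\mathcal B:\langle g,\Psi\rangle\ne0\}$$
jointly over $g$ and $\mathcal B\in\mathfrak B$. For a single basis this is hard thresholding at level $\lambda$.

**Lemma 4 (Oracle Inequality).** *With probability at least $1-N^{-n}$, simultaneously for all families $\mathfrak B$, all $\mathcal B\in\mathfrak B$ and all arrays $f$,*
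$$\|\hat\theta_{\mathfrak B}-\theta\|^2\le6\|f-\theta\|^2+6\lambda^2\mathcal C_{\mathcal B}(f)+2\lambda^2n.$$

*Proof.* Let $P$ project onto the span of $j$ vectors taken from two Haar bases. There are at most $N^{2n}(2N)^j$ choices, and $\mathbb P(\|PZ\|^2>t)\le2^{j/2}e^{-t/4}$. By a union bound, with probability at least $1-N^{-n}$, all such $j$ and $P$ satisfy $4\|PZ\|^2\le\lambda^2(j+n)$.

Let $g$ be $f$ hard thresholded at level $\lambda$ in $\mathcal B$, with $j$ nonzero coefficients. Let $\hat\theta=\hat\theta_{\mathfrak B}$ have $\hat\jmath$ nonzero coefficients in its own basis. By minimality,
$$\|\hat\theta-\theta\|^2+\lambda^2\hat\jmath\le\|g-\theta\|^2+\lambda^2j+2\langle Z,\hat\theta-g\rangle.$$
On the event above,
$$2\langle Z,\hat\theta-g\rangle\le\lambda^2(j+\hat\jmath+n)+\tfrac14\|\hat\theta-g\|^2\le\lambda^2(j+\hat\jmath+n)+\tfrac12\|\hat\theta-\theta\|^2+\tfrac12\|g-\theta\|^2.$$
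Thus $\|\hat\theta-\theta\|^2\le3\|g-\theta\|^2+4\lambda^2j+2\lambda^2n$. The lemma follows because $\|g-f\|^2+\lambda^2j\le\lambda^2\mathcal C_{\mathcal B}(f)$. ∎

Comparing with $g=Y$ also shows that, on every outcome,
$$\|\hat\theta_{\mathfrak B}-\theta\|^2\le2\|Z\|^2+2\lambda^2N.\tag{5}$$
By Cauchy–Schwarz, events of probability $O(e^{-n/2})$ therefore add only $O(1)$ to the risk.

*Proof of Theorem 2.* **Upper bound.** Let $\mathfrak B$ contain all Haar bases. Apply Lemma 4 with $f=\theta$ and the basis of the true orders. Then apply Lemma 3 with every $K_k$ equal to the identity.

**Lower bound.** It suffices to treat $\mathcal M(V)$. This class contains the additive arrays, a subspace of dimension at least $n$, so its minimax risk is at least $n$. We may now assume $V^2N\ge1$.

For an integer $b\in[1,n]$, let $r=\lfloor n/b\rfloor$ and tile $[rb]^d$ by cubes of side $b$, indexed by $[r]^d$. Define a tent function by $\min\{j,b+1-j\}/b$ for $j\in[b]$, and zero elsewhere. For each cube $Q$, let $\varphi_Q$ be the product of $d$ translated tents that is supported on $Q$. Then
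$$(b/16)^d\le\|\varphi_Q\|^2\le b^d,\qquad|\partial_k\partial_l\varphi_Q|\le b^{-2}\quad(k\ne l).$$
We select cubes, and a width $\beta$, in one of two ways.

*Case 1 (smooth).* Take $b=\lfloor(n^2/V)^{2/(d+4)}\rfloor$ and $\beta=n$, and select all cubes. Their number is $r^d\gtrsim(V^2N)^{d/(d+4)}$.

*Case 2 (crease).* Take $b=\lfloor(n/V)^{2/(d+2)}\rfloor$ and $\beta=b$. Select the cubes whose index has the most common coordinate sum. Their number is at least $r^{d-1}/d\gtrsim(V^2N)^{(d-1)/(d+2)}$.

In both cases $1\le b\le n$, and the coordinate sums of the points in selected cubes lie among $d(\beta-1)+1$ consecutive integers. Since $d\ge3$, some set $\Omega$ of $d\beta$ consecutive integers contains $t-2$, $t-1$ and $t$ for each such sum $t$. Put
$$\mu=\frac V{2dn\beta},\qquad\eta=\frac{\mu b^2}4\le\frac V4.$$
Let $g:\mathbb Z\to\mathbb R$ vanish far to the left and satisfy $g(t+2)-2g(t+1)+g(t)=\mu\mathbf 1\{t\in\Omega\}$. For bits $\xi_Q\in\{0,1\}$ indexed by the selected cubes, define
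$$\theta_\xi(x)=g(x_1+\dots+x_d)+\eta\sum_Q\xi_Q\varphi_Q(x).\tag{6}$$

A mixed difference involves the four corners of a unit square, and so involves at most four cubes. If one of these is selected, the first term of (6) contributes $\mu$ and the second at least $-4\eta/b^2=-\mu$. Otherwise the first term contributes a nonnegative amount and the second contributes zero. So $\theta_\xi$ is supermodular.

The increments of $g$ lie in $[0,V/(2n)]$. Hence $V(\theta_\xi)\le V/2+2\eta\le V$, and all the $\theta_\xi$ take values in a common interval of length $dV$.

The $\varphi_Q$ are orthogonal, and our choice of $b$ gives $\eta\|\varphi_Q\|\asymp1$ in both cases. Under a uniform prior on $\xi$, each selected cube is an independent two-point Gaussian location problem with constant separation. Each therefore adds a constant to the Bayes risk. The two cases together give $(V^2N)^\gamma$. ∎

Taking $V=1/d$ in (6) and adding a constant shows that the lower bound $N^\gamma$ also holds for arrays with entries in $[0,1]$.

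### 4.1 Totally Positive Distributions

A positive distribution $p$ on $[n]^d$ is *multivariate totally positive of order two* (MTP$_2$) if $\ln p$ is supermodular. Let $\mathcal P$ be the set of MTP$_2$ distributions with $1/2\le Np\le2$.

**Theorem 5 (Rate for MTP$_2$ Distributions).** *Given $S$ independent samples from $p\in\mathcal P$, where $n\le S\le n^{d+2}$, the minimax squared Hellinger risk is $n/S+S^{\gamma-1}$ up to logarithmic factors. The same holds when the orders of the axes are unknown.*

*Proof.* For distributions with $1/2\le Np,Nq\le2$, the squared Hellinger distance and the Kullback–Leibler divergence are both $\asymp\|\ln p-\ln q\|^2/N$.

**Upper bound.** Let $\rho=n+S^\gamma$ and $f=\sqrt{S/N}\,\ln(Np)$. Then $V(f)\le3\sqrt{S/N}\le3n$, so Lemma 3 gives $\mathcal C_{\mathcal B}(f)=\tilde O(\rho)$ in the basis of the true orders.

Round each coefficient of $f$ toward zero to an integer. The squared error is $\tilde O(\rho)$. There remain $\tilde O(\rho)$ nonzero coefficients, each of size at most $\sqrt S$. Including the choice of basis, there are $e^{\tilde O(\rho)}$ possible results. Picking one distribution for each result gives a cover of the class with divergence $\tilde O(\rho/S)$.

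A cover of size $J$ and divergence $\varepsilon^2$ yields an estimator with Kullback–Leibler risk at most $\varepsilon^2+(\ln J)/S$ [27]. This also bounds the squared Hellinger risk.

**Lower bound.** Product distributions are MTP$_2$. Varying one marginal gives the standard multinomial lower bound $n/S$.

For the second term, use (6) with $V=\sqrt{S/N}$, keeping only half of the selected cubes, rounded down. If no cube is kept, the term in question is $O(1/S)$ and there is nothing to prove. Let $p_\xi\propto\exp(\theta_\xi/(2dV))$. The exponent has range at most $1/2$, so $p_\xi\in\mathcal P$.

For two bit vectors, let $\Delta=(\theta_\xi-\theta_{\xi'})/(2dV)$. Then $\ln p_\xi-\ln p_{\xi'}=\Delta-c$, where $c=\ln\mathbb E_{p_{\xi'}}e^\Delta$ satisfies $|c|\lesssim\|\Delta\|/\sqrt N$. Since $\Delta$ vanishes on at least half of the grid, $\|\Delta-c\|^2\ge\|\Delta\|^2/2$. So both divergences are $\asymp\|\Delta\|^2/N\asymp\|\xi-\xi'\|_1/S$. Assouad's lemma [26] bounds the risk below by a constant times the number of kept cubes divided by $S$. The two cases give $S^{\gamma-1}$. ∎

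## 5 Hardness with Unknown Orders

We use the following standard assumption [19, 28].

**Hypergraphic planted clique conjecture.** *Fix $d\ge3$ and $\varepsilon\in(0,1/2)$. Consider a random $d$-uniform hypergraph on $M$ vertices with edge probability $1/2$, either unchanged or with a clique planted on $\lfloor M^{1/2-\varepsilon}\rfloor$ random vertices. No randomized polynomial-time test distinguishes the two cases with both error probabilities tending to zero.*

**Theorem 6 (Computational Lower Bound).** *Assume the conjecture, and let $V\ge1$ and $\delta>0$. No randomized polynomial-time estimator has risk $O(n^{d/2-\delta})$ uniformly over $\overline{\mathcal M}(V)$.*

*Proof.* Suppose such an estimator exists, and fix $0<\varepsilon<\min\{\delta/d,1/2\}$. Take $d$ disjoint blocks of $n=\lfloor M/d\rfloor$ vertices. Form the array of indicators of the hyperedges with one vertex in each block. Under the null, its entries are independent fair bits. Under the alternative, the entries in a box $S_1\times\dots\times S_d$ are set to one, and all $|S_k|\gtrsim n^{1/2-\varepsilon}$ with probability $1-o(1)$.

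Let $\mu=1/\ln n$. Let $P_1$ be $\mathcal N(\mu,1)$ conditioned to be at most $1/(4\mu)$. The discarded probability is $n^{-\omega(1)}$. The density of $P_1$ relative to $\mathcal N(0,1)$ is at most $e^{1/4}(1+o(1))\le2$, so $P_0=2\mathcal N(0,1)-P_1$ is a probability measure. Both can be sampled by rejection.

Replace each bit $j$ by an independent sample from $P_j$, and call the result $Y$. Under the null, $Y$ is standard Gaussian. Under the alternative, given the box, $Y$ is within total variation $o(1)$ of $\mu\mathbf 1_{S_1\times\dots\times S_d}+Z$. We may therefore assume that it has this law.

Draw an independent standard Gaussian array $Z'$ and put $Y^\pm=(Y\pm Z')/\sqrt2$. Given the box, these are independent with unit noise. Their common mean is zero under the null, and is $\theta=2^{-1/2}\mu\mathbf 1_{S_1\times\dots\times S_d}$ under the alternative. Placing each $S_k$ last on its axis shows that $\theta\in\overline{\mathcal M}(1)$.

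Run the estimator on $Y^+$, and report a clique if $\hat\theta\ne0$ and $\langle\hat\theta,Y^-\rangle/\|\hat\theta\|>\ln n$. Under the null this has probability $o(1)$.

Under the alternative, $\|\theta\|^2\gtrsim n^{d/2-d\varepsilon}/\ln^2n$, which exceeds the risk by a polynomial factor. By Markov's inequality, $\|\hat\theta-\theta\|\le\|\theta\|/3$ with probability $1-o(1)$. Given such a $\hat\theta$, the statistic is Gaussian with variance one and mean at least $\|\theta\|/2$. So the test reports a clique with probability $1-o(1)$, contradicting the conjecture. ∎

For $d=3$ and $V=1$, this separates the polynomial-time exponent $3/2$ from the minimax exponent $9/7$. For $d\ge4$ there is no separation, because $\gamma\ge1/2$.

## 6 Learning the Orders and Guarantees

We now show that $n^{d/2}$ is the only price of efficient computation. The algorithm does not have to recover the true orders. By Lemma 3, it is enough to find orders that cross each true cut a polylogarithmic number of times.

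We first show that all distances between centered slices are controlled by one linear score. Let $m=n^{d-1}$ and $L=8(1+\ln n)^{(d-1)/2}$.

**Lemma 7 (Linear Score).** *There is $w\in\mathbb R^{[n]^{d-1}}$ with $\|w\|\le L$ such that $\|x\|\le\langle x,w\rangle$ for every nondecreasing array $x$ with sum zero.*

*Proof.* We use the classical Lorentz-space weights $c_j=\sqrt j-\sqrt{j-1}$. They satisfy $\sum_jc_j=\sqrt n$ and $\|c\|^2\le1+\ln n$. The indicator $y$ of a prefix has $\|y\|=\langle y,c\rangle$. By the triangle inequality, $\|y\|\le\langle y,c\rangle$ for every nonnegative nonincreasing vector $y$. Applying this one axis at a time gives $\|y\|\le\langle y,c^{\otimes(d-1)}\rangle$ for every nonnegative nonincreasing array $y$.

Let $w^-=c^{\otimes(d-1)}-m^{-1/2}\mathbf 1$, which has sum zero. Let $w^+$ be $w^-$ with every axis reversed, and put $w=4(w^+-w^-)$. Then $\|w\|\le L$.

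The function $\chi(t)=\sqrt t-t/\sqrt m$ is nonnegative on $[0,m]$, and at least $\sqrt t/4$ on $[0,m/2]$. So for an upward closed set $U$,
$$\langle\mathbf 1_U,w\rangle=4\langle\mathbf 1_U,w^+\rangle+4\langle\mathbf 1_{U^c},w^-\rangle\ge4\chi(|U|)+4\chi(|U^c|)\ge\sqrt{\min\{|U|,|U^c|\}}.$$
The right side is at least the norm of the centered indicator of $U$. Every nondecreasing array with sum zero is a nonnegative combination of such centered indicators. Since $w$ has sum zero, the triangle inequality completes the proof. ∎

Fix an axis. Let $T$ be the $n\times m$ matrix whose rows are the slices of $\theta$ along this axis, each with its mean subtracted. Form $\bar Y$ from $Y$ in the same way, and let $G=TT^\top$. For a symmetric matrix $X$, write $X[i,j]=X_{ii}+X_{jj}-2X_{ij}$.

Index $w$ by the true orders of the other axes, and put $v=Tw$. By Observation 1 and Lemma 7, $v$ is nondecreasing in the true order of our axis, and
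$$\sqrt{G[i,j]}=\|T_i-T_j\|\le|v_i-v_j|,\qquad vv^\top\preceq L^2G.\tag{7}$$

The score $v$ is unknown, but its existence can be relaxed to a convex constraint. Let
$$\tau^2=26\sqrt N,\qquad\Lambda=3L,\qquad B=\bar Y\bar Y^\top+(2\tau^2-m+1)I.$$
Consider the semidefinite program that asks for $n\times n$ matrices $X,M\succeq0$ with
$$B\preceq3(X+\tau^2I),\qquad\operatorname{tr}(B^{-1}M)\le3L^2,\qquad X[i,j]\le M[i,j]\ \text{ for all }i,j.\tag{8}$$

**Lemma 8 (Distances).** *With probability at least $1-4e^{-n/2}$, $B$ is positive definite and a solution of (8) can be found in polynomial time. On the same event, for any solution, the pseudometric $D(i,j)=\Lambda\sqrt{X[i,j]}$ has diameter at most $\Lambda^2(V\sqrt m+2\tau)$. Moreover, there are $s\in\mathbb R^n$ and $e\in\mathbb R_+^n$ with $\|s-v\|\le\Lambda\tau$ and $\|e\|\le2\Lambda^3\tau$ such that*
$$|s_i-s_j|\le D(i,j)\le\Lambda^2|s_i-s_j|+e_i+e_j\quad\text{for all }i,j.$$

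*Proof.* **Concentration.** For $a\le b$, the singular values of a standard Gaussian $a\times b$ matrix are within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ [7].

In an orthonormal basis of $\mathbf 1^\perp$, the matrix $\Xi=\bar Y-T$ is standard Gaussian of size $n\times(m-1)$. Let $P$ project onto the row space of $T$, which has dimension at most $n$. Taking $t=\sqrt n$, with probability at least $1-4e^{-n/2}$ we have
$$\|\Xi\Xi^\top-(m-1)I\|_{\rm op}\le8\sqrt N,\qquad\|\Xi P\|_{\rm op}\le3\sqrt n.$$
For a unit vector $x$, the cross term satisfies $2|\langle T^\top x,P\Xi^\top x\rangle|\le\frac12x^\top Gx+18n$. Thus $|x^\top(B-G)x-2\tau^2|\le\frac12x^\top Gx+\tau^2$, which gives
$$\tfrac12(G+\tau^2I)\preceq B\preceq3(G+\tau^2I).\tag{9}$$

**Feasibility.** By (7) and (9), $v^\top B^{-1}v\le2L^2$, and $(X,M)=(G,vv^\top)$ solves (8). The point $(G+I/n,\ vv^\top+2I/n)$ has polynomially bounded norm, and a ball of inverse polynomial radius around it is feasible. So the ellipsoid method finds a solution in polynomial time.

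**A decomposition.** Suppose that $H\succeq0$ and $\sum_rz_r^\top(H+\tau^2I)^{-1}z_r\le\Lambda^2$. Put $y_r=(H+\tau^2I)^{-1}z_r$, and split $z_r$ into $z_r'=Hy_r$ and $z_r''=\tau^2y_r$. Then $\sum_r(y_r^\top Hy_r+\tau^2\|y_r\|^2)\le\Lambda^2$. By Cauchy–Schwarz for the form $H$,
$$\sum_r\big(z_r'(i)-z_r'(j)\big)^2\le\Lambda^2H[i,j],\qquad\sum_r\|z_r''\|^2\le\Lambda^2\tau^2.\tag{10}$$

**Lower bound on $D$.** By (8), $v^\top(X+\tau^2I)^{-1}v\le3v^\top B^{-1}v\le\Lambda^2$. Apply (10) with $H=X$ and the single vector $v$, and let $s=v'$. This gives $|s_i-s_j|\le D(i,j)$ and $\|s-v\|\le\Lambda\tau$.

**Upper bound on $D$.** Write $M=\sum_rz_rz_r^\top$. By (8) and (9), $\operatorname{tr}((G+\tau^2I)^{-1}M)\le\Lambda^2$. Apply (10) with $H=G$, and let $b_i=(\sum_rz_r''(i)^2)^{1/2}$, so that $\|b\|\le\Lambda\tau$. The triangle inequality gives
$$D(i,j)\le\Lambda\sqrt{M[i,j]}\le\Lambda^2\sqrt{G[i,j]}+\Lambda(b_i+b_j).$$
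Observation 1 gives $G[i,j]\le V^2m$, which bounds the diameter. Finally, use (7) and set $e_i=\Lambda^2|v_i-s_i|+\Lambda b_i$. ∎

The errors $e_i$ are unknown, and some of them may be large. The next lemma finds a single order that works at all error levels. The *averaging matrix* of a partition replaces each coordinate by the mean over its part. It is an orthogonal projection.

**Lemma 9 (An Order with Few Crossings).** *Let $\ell=\lfloor\log_2n\rfloor+1$. From a pseudometric $D$ on $[n]$ one can compute, in time polynomial in $n$ and $\log(2+\operatorname{diam}D)$, an order with the following property. Suppose that $\Gamma\ge1$, $s\in\mathbb R^n$ and $e\in\mathbb R^n_+$ satisfy*
$$|s_i-s_j|\le D(i,j)\le\Gamma|s_i-s_j|+e_i+e_j\quad\text{for all }i,j.$$
*Then there is a partition of $[n]$ whose averaging matrix $A$ satisfies:*

*(a) $\|s-As\|\le8\ell\sqrt n+256\ell^2\|e\|$.*

*(b) Whenever $\{s>z\}\subseteq F\subseteq\{s\ge z\}$ for some $z\in\mathbb R$, the vector $A\mathbf 1_F$, read in the computed order, changes value $O(\Gamma\ell^3\log(2+\operatorname{diam}D))$ times.*

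*Proof.* We start with the usual ball-growing argument.

**Claim 10.** *For each $t>0$, one can partition $[n]$ into clusters of diameter at most $2\ell t$, so that every set of diameter at most $t$ meets at most $\ell$ clusters.*

To prove the claim, work in phases. At the start of a phase, all unclustered points are available. Pick an available point, and let $B_r$ be the set of available points within distance $rt$ of it. Take the least integer $r\ge0$ with $|B_{r+1}|\le2|B_r|$, so that $r\le\log_2n$. Make $B_r$ a cluster and mark $B_{r+1}$ unavailable. Repeat until no point is available.

Each phase clusters at least half of the remaining points, so there are at most $\ell$ phases. Clusters from the same phase are more than $t$ apart. This proves the claim.

**The order.** Let $t_h=(8\ell)^h$, and let $h^*\ge1$ be the least integer with $t_{h^*}\ge\operatorname{diam}D$. Let $\mathcal Q_0$ be the partition into singletons, and let $\mathcal Q_{h^*}=\{[n]\}$.

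For $1\le h<h^*$, choose a representative in each cell of $\mathcal Q_{h-1}$ and apply Claim 10 with $t=3t_{h-1}$. Form $\mathcal Q_h$ by merging the cells whose representatives share a cluster. By induction, for $1\le h\le h^*$:

1. Cells of $\mathcal Q_h$ have diameter at most $t_h$, because $6\ell t_{h-1}+2t_{h-1}\le t_h$.
2. A set of diameter at most $t_{h-1}$ meets at most $\ell$ cells of $\mathcal Q_h$. Indeed, the representatives of the cells of $\mathcal Q_{h-1}$ that it meets form a set of diameter at most $3t_{h-1}$.

Both statements are immediate for $h=h^*$. The cells, tagged with their levels, form a tree. Output its leaves in depth-first order, so that every cell is an interval.

**The partition.** For $h\ge1$, call a point $i$ *$h$-clean* if $e_i\le t_{h-1}/4$. Call a cell at level $h\ge1$ *live* if it is the root or contains an $h$-clean point. The parent of a live cell is live. Put two points in the same part if the lowest live cell containing them is the same.

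**Proof of (a).** Suppose that the lowest live cell containing $i$ is at level $h$. Property 1 gives $|s_i-(As)_i|\le t_h$. If $h=1$, then $t_h=8\ell$. If $h>1$, then $i$ is not $(h-1)$-clean, so $t_h=64\ell^2t_{h-2}\le256\ell^2e_i$.

**Proof of (b).** Call a live cell *mixed* if it meets both $F$ and its complement. A live cell is a union of parts, so $A\mathbf 1_F$ is constant on any live cell that is not mixed.

Suppose that $A\mathbf 1_F$ differs at two adjacent positions. The lowest live cell containing both is then mixed. The two points are in different parts, so one of them lies in a live child of this cell, and the other lies outside that child. Each child has two boundaries. Hence the number of changes is at most twice the number of live children of mixed cells.

Such a child at level $h$ contains an $h$-clean point $i$. Its parent is mixed, so $|s_i-z|\le t_{h+1}$. Cover $[z-t_{h+1},z+t_{h+1}]$ by $\lceil256\Gamma\ell^2\rceil$ windows of length $t_{h-1}/(2\Gamma)$. The $h$-clean points with $s$-value in one window have $D$-diameter at most $t_{h-1}$. By Property 2, they meet at most $\ell$ cells of $\mathcal Q_h$. So each level has $O(\Gamma\ell^3)$ such children, and summing over levels proves (b). ∎

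---

**Algorithm 1: OrderAndThreshold**

**Input:** the array $Y$.

1. For each axis $k=1,\dots,d$:
   - Form $B$ from the centered slices of $Y$ along axis $k$.
   - Solve (8), and compute $D$ as in Lemma 8.
   - Order the axis by Lemma 9. If a step fails or exceeds its polynomial time bound, use an arbitrary order.
2. Expand $Y$ in the Haar basis $\hat{\mathcal B}$ of these orders.
3. Set to zero all coefficients of absolute value at most $\sqrt{48\ln N}$, and return the resulting array $\hat\theta$.

---

**Theorem 11 (Guarantee for OrderAndThreshold).** *Algorithm 1 is deterministic, runs in polynomial time and does not use $V$. For all $0<V\le n$ and $\theta\in\overline{\mathcal M}(V)$,*
$$\mathbb E\|\hat\theta-\theta\|^2=\tilde O\big(n^{d/2}+(V^2N)^\gamma\big).$$

*Proof.* The time bounds in Lemmas 8 and 9 are uniform over $V\le n$. By (5), we may assume that the event of Lemma 4 holds, and that the event of Lemma 8 holds on every axis. We construct an array $f$ that is close to $\theta$ and sparse in $\hat{\mathcal B}$.

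**One axis.** Take $T$ and $v$ as in (7), and $s$ and $e$ from Lemma 8. Take $A$ from Lemma 9 with $\Gamma=\Lambda^2$. Then $\|s-As\|=\tilde O(\tau)$.

Rank the indices by $s$, breaking ties arbitrarily. Let $\pi(i)$ be the index whose true rank equals the $s$-rank of $i$, and let $(\Pi x)_i=x_{\pi(i)}$. The vector $\Pi v$ is $v$ rearranged in the order of $s$. By the rearrangement inequality, $\|\Pi v-s\|\le\|v-s\|\le\Lambda\tau$. So (7) gives
$$\|\Pi T-T\|\le\|\Pi v-v\|\le2\Lambda\tau.$$

The sum of squared deviations from the mean within a part $C$ equals $\frac1{2|C|}$ times the sum of squared distances over ordered pairs in $C$. Applying (7) to each pair,
$$\|(I-A)\Pi T\|\le\|(I-A)\Pi v\|\le\|s-As\|+\Lambda\tau.$$
Hence $R=A\Pi$ satisfies $\|(R-I)T\|=\tilde O(\tau)$. The matrix $R$ is row-stochastic, and $\|R\|_{\rm op}\le1$.

Let $U$ be the set of indices of true rank greater than $c$. Then $\Pi\mathbf 1_U=\mathbf 1_F$, where $F$ is the set of indices of $s$-rank greater than $c$. The vector $R\mathbf 1_U=A\mathbf 1_F$ has entries in $[0,1]$, and by Lemma 9(b) it changes value $\tilde O(1)$ times in the computed order. So $R$, with its rows in the computed order and its columns in the true order, has crossing number $\tilde O(1)$.

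**All axes.** Write $R_k$ and $T_k$ for the matrices of axis $k$. Let $\theta^\circ$ be $\theta$ minus its orthogonal projection onto the additive arrays, and put
$$f=(R_1\otimes\dots\otimes R_d)\theta^\circ+(\theta-\theta^\circ).$$
The slices of $\theta^\circ$ along axis $k$ are the rows of $T_k$ shifted by one common vector. The matrix $R_k-I$ annihilates this shift. Applying the contractions $R_k$ one at a time therefore gives
$$\|f-\theta\|\le\sum_k\|(R_k-I)T_k\|=\tilde O(\tau).$$

In the true orders, $\theta^\circ$ belongs to $\mathcal M(V)$. Lemma 3 gives $\mathcal C_{\hat{\mathcal B}}(f)=\tilde O(n+(V^2N)^\gamma)$. Now apply Lemma 4 with $\mathfrak B=\{\hat{\mathcal B}\}$, and recall that $\tau^2=26n^{d/2}$. ∎

**Remark:** Let $1\le V\le n$. For $d\ge4$ we have $(V^2N)^\gamma\ge n^{d/2}$, so Algorithm 1 is minimax optimal up to logarithms. For $d=3$ its risk is $\tilde O(n^{3/2}+V^{6/7}n^{9/7})$. The second term is necessary by Theorem 2. The exponent of the first is necessary in polynomial time by Theorem 6, under the conjecture. In particular, the gap for triples closes at $V=n^{1/4}$.

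## 7 Conclusions

We determined the minimax rate for supermodular arrays of every order $d\ge3$, up to logarithmic factors, and the corresponding rate for bounded MTP$_2$ distributions. Unknown orders cost at most logarithmic factors statistically. For bounded arrays they also cost only logarithmic factors in polynomial time when $d\ge4$. When $d=3$ they raise the exponent from $9/7$ to $3/2$, assuming that hypergraphic planted clique is hard.

Several questions remain. We have not optimized the logarithms, and we have not determined the polynomial-time rate when $V$ is much smaller than the noise level. Our estimator uses the noise variance, and its output need not be supermodular in any order. It would be useful to obtain the same rates with a supermodular output, and from partially observed arrays.
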